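# Does More Noise Cost More in Drift Control with Discretionary Stopping?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Brownian motion in $\mathbb R^d$ whose drift is controlled and which may be stopped at will. There is a convex terminal cost, a convex running cost of control, and a constant cost per unit of time. The value function need not be convex. Nevertheless, we show that scaling down a constant covariance matrix never increases the value. An explicit time change turns any strategy into one for the quieter system, whose terminal position and duration are smaller in convex order and whose expected cost of control is no larger. For $d\ge2$, no other change of a constant covariance matrix has this property for all convex costs. We also consider a scalar, state-dependent dispersion coefficient (Lipschitz, bounded, and bounded away from zero), together with a Lipschitz terminal cost. The value is then monotone in the dispersion when $d\le2$, and this can fail in every dimension $d\ge3$.

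## 1. Introduction

This paper studies how the value of a problem of drift control with discretionary stopping depends on the noise. Problems in which one both steers a process and decides when to leave it go back to Dubins & Savage [7], and their general theory can be found in Krylov [19]. Explicit solutions in one dimension were obtained by Davis & Zervos [6], Karatzas & Sudderth [17], and Karatzas & Ocone [16].

Our starting point is the work of Beneš, Gaitsgori & Karatzas [5]. For a class of diffusions $dX=u\,\mu(X)\,dt+\sigma(X)\,dW$ on the line and even convex costs, they prove that a constant control is optimal. A related one-dimensional problem with unobserved drift is treated in [11]. When $\mu\equiv1$, the value function of [5] does not involve $\sigma(\cdot)$ at all, so noise is free. We ask what remains of this in higher dimensions. In particular, is a noisier system always at least as expensive to operate?

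For a fixed horizon and constant covariances, the answer is elementary. One splits the larger noise into two independent parts, conditions on the first, and applies Jensen's inequality. This argument breaks down once the controller chooses when to stop, because the stopping time also depends on the second part.

Monotonicity in the volatility is well understood when convexity propagates. See Hajek [13], El Karoui et al. [10], Hobson [15], Ekström [9], and recently Backhoff et al. [3]. In our problem, convexity does not propagate (Remark 3.4). Closest in method are the time-change comparisons of Assing et al. [2], for stopping a driftless scalar process with stochastic volatility, and of Bäuerle & Bayraktar [4], for hitting probabilities of controlled scalar diffusions. Neither covers a multidimensional state whose drift is costly. Dweik et al. [8] study multidimensional control with stopping under a prescribed terminal law, for a fixed noise. We know of no earlier comparison of noise levels for the problem considered here.

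**Preview:** Let $V_a$ be the value function when the noise has constant covariance matrix $a$. For $d\ge2$, we prove that
$$
V_a\le V_b\ \text{ for all convex costs}\quad\Longleftrightarrow\quad a=\lambda b\ \text{ for some }\lambda\in[0,1].
$$
The implication from right to left holds in every dimension. It comes from a transformation of strategies that does not involve the costs, so it also holds under deadlines, fuel constraints, and the expectation constraint of [5]. Its equality case explains why the optimal control of [5] is constant when the coefficients are.

The implication from left to right shows that the usual ordering of covariance matrices is not enough. Adding noise in just one direction can divide the cost by an arbitrarily large factor.

We then let a scalar dispersion coefficient depend on the state, as in [5]. We take it Lipschitz, bounded and bounded away from zero, and we take the terminal cost Lipschitz. For $d\le2$, increasing the dispersion never lowers the value. For every $d\ge3$, there are convex costs for which extra noise in a small ball lowers it strictly.

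Section 2 sets up the model, and Section 3 treats constant covariances. Section 4 covers constrained problems, and Section 5 covers state-dependent noise. Section 6 lists open questions. Two proofs are deferred to the Appendices.

## 2. Model

Fix $d\ge1$ and a symmetric, non-negative definite $d\times d$ matrix $a$. We consider
$$
X(t)=x+\int_0^t u(r)\,dr+N(t),\qquad 0\le t<\infty, \tag{2.1}
$$
on a probability space with a filtration $\mathbb F=\{\mathcal F(t)\}$ satisfying the usual conditions. Here $u(\cdot)$ is progressively measurable. The noise $N(\cdot)$ is an $\mathbb F$-Brownian motion with covariance $a$, that is, a continuous martingale with $N(0)=0$ and $\langle N_i,N_j\rangle(t)=a_{ij}t$.

A *strategy* consists of such a system and an $\mathbb F$-stopping time $\tau$ with
$$
\mathbb E\Big[\tau+\int_0^\tau|u(t)|\,dt\Big]<\infty .
$$
We set $u=0$ after $\tau$, and write $\mathcal A_a(x)$ for the collection of strategies. The expected cost and the value function are
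$$
J=\mathbb E\Big[k(X(\tau))+\int_0^\tau\psi(u(t))\,dt+c\tau\Big],\qquad V_a(x)=\inf_{\mathcal A_a(x)}J .
$$
Throughout, we assume:

**(A1)** $k:\mathbb R^d\to[0,\infty)$ is convex, and $c>0$;

**(A2)** $\psi:\mathbb R^d\to[0,\infty]$ is convex, lower semicontinuous, and not identically infinite.

**Remark 2.1.** For a compact convex set $U$, let $\iota_U$ equal $0$ on $U$ and $\infty$ elsewhere. The choice $\psi=\iota_U$ gives bounded-velocity control, and we use it in our counterexamples. Infinite values are not essential there. If $k$ is $\kappa$-Lipschitz, the finite cost $\kappa\operatorname{dist}(u,U)+\operatorname{dist}(u,U)^2$ gives the same $V_a$, because projecting the control onto $U$ does not increase $J$.

**Remark 2.2.** An invertible linear change of coordinates $P$ preserves (A1)–(A2) and replaces $a$ by $PaP^{\top}$. Adjoining coordinates that are uncontrolled, and that $k$ ignores, does not change the value.

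## 3. Main results

We first guess how a quieter system should imitate a noisier one. We then define the resulting strategy and verify that it does at least as well. Finally, we show that the comparison does not extend to any other pair of covariance matrices.

### 3.1. A scaling heuristic

Suppose that we are given a strategy for the covariance $a$, and must operate a system with covariance $\lambda a$, where $0<\lambda<1$. Let us follow a copy of the given strategy, shrunk in both space and time by a variable factor $\theta\in[\lambda,1]$.

A step $dt$ of the original becomes a displacement $\theta u\,dt+\theta\,dN$. The control needs time $\theta\,dt$ to produce its part, whereas the quieter noise needs time $\theta^2dt/\lambda$. We use the spare time to carry out, at its average velocity, a fraction $-d\theta$ of the displacement that the original control is still expected to make. If $S$ is the expected remaining duration, this takes time $-S\,d\theta$. The factor should therefore satisfy
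$$
\theta^2/\lambda=\theta-S\dot\theta,\qquad\theta(0)=1. \tag{3.1}
$$

### 3.2. Candidate strategy

Fix a strategy in $\mathcal A_a(x)$, and take càdlàg versions of
$$
S(t)=\mathbb E\big[(\tau-t)^+\,\big|\,\mathcal F(t)\big],\qquad A(t)=\mathbb E\Big[\int_{t\wedge\tau}^\tau u(r)\,dr\,\Big|\,\mathcal F(t)\Big].
$$
The process $S(\cdot)$ is a non-negative supermartingale. It therefore vanishes from the first time $\rho$ at which it or its left limit vanishes [21, Proposition II.3.4]. On $\{\rho<\infty\}$ we get $\mathbb E[(\tau-\rho)^+|\mathcal F(\rho)]=0$, so $\rho\ge\tau$. Thus $S(\cdot)$ is bounded away from zero on compact subintervals of $[0,\tau)$.

For $0<\lambda<1$, define
$$
\theta(t)=\lambda\Big[1-(1-\lambda)\exp\Big(-\int_0^{t\wedge\tau}\frac{dr}{S(r)}\Big)\Big]^{-1}. \tag{3.2}
$$
This process is adapted, absolutely continuous and non-increasing, with values in $[\lambda,1]$. Almost everywhere on $[0,\tau)$, it solves (3.1) and satisfies $\dot\theta<0$.

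Let $\Gamma(t)=\lambda^{-1}\int_0^t\theta^2(r)\,dr$, and let $\gamma$ be the inverse of $\Gamma$. Set
$$
\hat u(t)=\frac{\lambda}{\theta(t)}\,u(t)+\Big(1-\frac{\lambda}{\theta(t)}\Big)\frac{A(t)}{S(t)}\quad\text{for } t<\tau,
$$
and $\hat u=0$ afterwards. Our candidate is
$$
\mathcal F'(t)=\mathcal F(\gamma(t)),\quad N'(t)=\int_0^{\gamma(t)}\theta\,dN,\quad u'(t)=\hat u(\gamma(t)),\quad\tau'=\Gamma(\tau). \tag{3.3}
$$
Each $\gamma(t)\le t/\lambda$ is a bounded stopping time. Hence $N'$ is an $\mathbb F'$-Brownian motion with covariance $\lambda a$, the control $u'$ is $\mathbb F'$-progressively measurable, and $\tau'$ is an $\mathbb F'$-stopping time [21, §V.1]. We write $X'$ for the resulting state process, started at $x$.

### 3.3. Main Theorem

**Theorem 3.1.** *Let $d\ge1$ and $0\le\lambda\le1$. For every strategy in $\mathcal A_a(x)$ there is a strategy in $\mathcal A_{\lambda a}(x)$ such that $\mathbb E[\tau']=\mathbb E[\tau]$ and*
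$$
\mathbb E\,\Phi\Big(X'(\tau'),\,\tau',\int_0^{\tau'}\psi(u')\,dt\Big)\le\mathbb E\,\Phi\Big(X(\tau),\,\tau,\int_0^{\tau}\psi(u)\,dt\Big). \tag{3.4}
$$
*The same strategy works for every $\psi$ as in (A2) with $\mathbb E\int_0^\tau\psi(u)\,dt<\infty$, and for every lower semicontinuous convex $\Phi:\mathbb R^{d+2}\to[0,\infty]$ that is non-decreasing in its last argument.*

*In particular, under (A1)–(A2),*
$$
V_{\lambda a}\le V_a\qquad\text{and}\qquad\{V_{\lambda a}=k\}\subseteq\{V_a=k\}.
$$

*Proof.* The case $\lambda=1$ is trivial, as is the case $\mathbb E[\tau]=0$. For $\lambda=0$, use the constant control $\mathbb E\int_0^\tau u\,dt\,/\,\mathbb E[\tau]$ up to the time $\mathbb E[\tau]$, and apply Jensen's inequality. For $0<\lambda<1$, we use (3.3).

**I. A pathwise identity**

Put
$$
G(t)=\Big(X(t),\,t,\int_0^t\psi(u)\,dr\Big),\qquad C(t)=\mathbb E\Big[\int_{t\wedge\tau}^\tau\psi(u)\,dr\,\Big|\,\mathcal F(t)\Big],
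$$
and let $Z(t)=\mathbb E[G(\tau)|\mathcal F(t)]$. We take $C$ and $Z$ càdlàg. Since $\mathbb E[\tau]<\infty$, optional sampling for $N$ gives
$$
Z(t)=G(t)+\big(A(t),S(t),C(t)\big),\qquad0\le t\le\tau .
$$
Writing $\psi$ as a countable supremum of affine functions, we also obtain
$$
S(t)\,\psi\big(A(t)/S(t)\big)\le C(t),\qquad0\le t<\tau. \tag{3.5}
$$
By (3.1), (3.5) and the convexity of $\psi$, almost everywhere on $[0,\tau)$,
$$
\dot\Gamma\,\hat u=\theta u-\dot\theta A,\qquad\dot\Gamma=\theta-\dot\theta S,\qquad\dot\Gamma\,\psi(\hat u)\le\theta\psi(u)-\dot\theta C. \tag{3.6}
$$

Let $G'$ be the argument of $\Phi$ on the left of (3.4). Let $\preceq$ mean equality in the first $d+1$ coordinates and $\le$ in the last. Integrating (3.6), adding $N'(\tau')=\int_0^\tau\theta\,dN$, and integrating by parts, we find
$$
G'\preceq G(0)+\int_0^\tau\theta\,dG-\int_0^\tau(Z-G)\,d\theta=\theta(\tau)Z(\tau)-\int_0^\tau Z\,d\theta .
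$$
Introduce the stopping times $\rho_\xi=\tau\wedge\inf\{t:\theta(t)\le\xi\}$ for $0<\xi<1$. A change of variable turns the last relation into
$$
G'\preceq\int_0^1Z(\rho_\xi)\,d\xi=\int_0^1\mathbb E\big[G(\tau)\,\big|\,\mathcal F(\rho_\xi)\big]\,d\xi. \tag{3.7}
$$

**II. Verification**

Taking expectations in (3.7) gives $\mathbb E[\tau']=\mathbb E[\tau]$. With $\psi=|\cdot|$, it also gives $\mathbb E\int_0^{\tau'}|u'|\,dt<\infty$. Thus (3.3) is a strategy. Two applications of Jensen's inequality yield
$$
\mathbb E\,\Phi(G')\le\int_0^1\mathbb E\,\Phi\big(Z(\rho_\xi)\big)\,d\xi\le\mathbb E\,\Phi\big(G(\tau)\big), \tag{3.8}
$$
which is (3.4). The choice $\Phi(y,t,z)=k(y)+(ct+z)^+$ gives $V_{\lambda a}\le V_a$. The inclusion follows because $V_a\le k$. ∎

The proof also identifies the strategies that gain nothing from the transformation.

**Proposition 3.2.** *Suppose that $k$ and $\psi$ are finite and strictly convex, and that $0<\lambda<1$. Suppose that a strategy and its transform (3.3) have the same finite cost. Then $X(\tau)$ is $\mathcal F(0)$-measurable, and $u(\cdot)$ equals an $\mathcal F(0)$-measurable vector almost everywhere on $(0,\tau)$. If $\operatorname{rank}a\ge2$, then $\tau=0$ almost surely.*

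*Proof.* None of the three terms of $J$ increases under the transformation, so each is unchanged.

Equality in (3.8) for $k$ forces $X(\tau)=\mathbb E[X(\tau)|\mathcal F(\rho_\xi)]$ for almost every $\xi$. Since $\rho_\xi\downarrow0$ as $\xi\uparrow1$, the first claim follows.

Equality of the control costs forces equality in (3.5) for almost every $(t,\omega)$ with $t<\tau$, because $\dot\theta<0$ there. By strict convexity, $u=A(t)/S(t)$ almost everywhere on $(t,\tau)$. Letting $t\downarrow0$ gives the second claim.

Finally, a Brownian motion of rank at least two with constant drift almost surely does not visit a prescribed point at a positive time. ∎

Thus, for strictly convex finite costs and $\operatorname{rank}a\ge2$, we have $V_{\lambda a}(x)<V_a(x)$ at every $x$ where $V_a(x)<k(x)$ and the infimum defining $V_a(x)$ is attained. In the one-dimensional setting of [5] with constant coefficients, the value does not depend on $a>0$. The proposition then forces every optimal strategy to use a constant control and to stop at a point known in advance.

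### 3.4. The converse

**Theorem 3.3.** *Let $d\ge2$, and let $a,b$ be symmetric and non-negative definite. Then $V_a\le V_b$ on $\mathbb R^d$ for all data satisfying (A1)–(A2) if and only if $a=\lambda b$ for some $\lambda\in[0,1]$.*

*Proof.* Sufficiency is Theorem 3.1. For necessity, recall that two non-negative definite forms can be diagonalized simultaneously. By Remark 2.2, we may assume $a=\operatorname{diag}(\alpha_i)$ and $b=\operatorname{diag}(\beta_i)$. Fix $i\ne j$, $h>0$ and $n\ge1$, and take
$$
k(x)=(n+1)|x_i|+|x_j|,\qquad\psi=\iota_{[-1,1]e_i},\qquad c=1 .
$$
Let $\zeta$ be the first zero of $Y(t)=h-t+N_i(t)$. Then $\mathbb E[\zeta]=h$. Put $m(\alpha_i,h)=\mathbb E\sqrt\zeta$. We claim that
$$
-\frac{\alpha_j}{4n}\le V_a(he_i)-h-\sqrt{2\alpha_j/\pi}\;m(\alpha_i,h)\le0. \tag{3.9}
$$

For the upper bound, use $u\equiv-e_i$ and $\tau=\zeta$, and note that $\zeta$ is independent of $N_j$.

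For the lower bound, consider any strategy of finite cost. Put $\nu=\tau\wedge\zeta$ and $s=\mathbb E[\zeta-\nu]$. Since $X_i\ge Y$, we have $\mathbb E|X_i(\tau)|\ge\mathbb E[Y(\nu)]=s$. Moreover, $\mathbb E[\tau]\ge h-s$, and
$$
\mathbb E|N_j(\tau)|\ge\mathbb E|N_j(\nu)|\ge\mathbb E|N_j(\zeta)|-\sqrt{\alpha_js}.
$$
Therefore $J\ge h+\mathbb E|N_j(\zeta)|+ns-\sqrt{\alpha_js}$. Minimizing over $s\geq0$ gives (3.9).

We apply (3.9) to both $a$ and $b$ and let $n\to\infty$. The assumed comparison yields
$$
\sqrt{\alpha_j}\;m(\alpha_i,h)\le\sqrt{\beta_j}\;m(\beta_i,h),\qquad h>0. \tag{3.10}
$$
Now $m(0,h)=\sqrt h$. For $\alpha>0$, the inverse Gaussian density of $\zeta$ gives
$$
m(\alpha,h)=\frac{h}{\sqrt{2\pi\alpha}}\int_0^\infty e^{-(h-t)^2/(2\alpha t)}\,\frac{dt}t=\sqrt{\frac2{\pi\alpha}}\;h\,e^{h/\alpha}K_0(h/\alpha),
$$
where $K_0$ is the modified Bessel function. Hence $m(\alpha,h)\sim\sqrt h$ as $h\to\infty$, and $m(\alpha,h)\sim\sqrt{2/(\pi\alpha)}\,h\log(1/h)$ as $h\downarrow0$.

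Letting $h\to\infty$ in (3.10) gives $\alpha_j\le\beta_j$ for every $j$. Letting $h\downarrow0$ gives $\alpha_j\beta_i\le\alpha_i\beta_j$. Indeed, this is immediate if $\alpha_i>0$. If $\alpha_i=0<\beta_i$, the limit forces $\alpha_j=0$. If $\beta_i=0$, both sides vanish.

Exchanging $i$ and $j$, we get $\alpha_j\beta_i=\alpha_i\beta_j$. Together with $\alpha_j\le\beta_j$, this proves the theorem. ∎

**Remark 3.4.** Take $d=2$, $(i,j)=(1,2)$, $a=\operatorname{diag}(\alpha,1)$ with $0<\alpha<1$, and $b=I$. Although $a\le b$, the ratio $V_a(he_1)/V_b(he_1)$ tends to $\alpha^{-1/2}$ as $n\to\infty$ and then $h\downarrow0$. Noise in the direction of travel helps, because it randomizes the duration of the trip and the lateral error is concave in that duration.

The limit of $V_a(he_1)$ as $n\to\infty$ is of order $h\log(1/h)$ near $h=0$. Hence $V_a$ is not convex for large $n$.

## 4. Constrained problem

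In [5], the constraint $\mathbb E[\tau]\le\alpha$ is handled by Lagrangian duality. Our comparison extends to this constraint and to several others, because (3.3) does not involve the costs.

**Corollary 4.1.** *Assume (A1)–(A2). Let $\alpha,T,F\ge0$, and let $D\subseteq\mathbb R^d$ be closed and convex. The inequality $V_{\lambda a}\le V_a$, for $0\le\lambda\le1$, remains true when any collection of the following constraints is imposed:*
$$
\mathbb E[\tau]\le\alpha,\qquad\tau\le T\ \text{ a.s.},\qquad\int_0^\tau|u|\,dt\le F\ \text{ a.s.},\qquad X(\tau)\in D\ \text{ a.s.}
$$
*Here $\inf\varnothing=\infty$.*

*Proof.* The transformation preserves $\mathbb E[\tau]$. For each of the other constraints, apply (3.4) with $\psi=|\cdot|$, taking $\Phi$ equal to $0$ on the corresponding closed convex set and to $\infty$ elsewhere. ∎

## 5. State-dependent noise

We now replace (2.1) by
$$
X(t)=x+\int_0^tu(r)\,dr+\int_0^t\sigma(X(r))\,dW(r),
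$$
where $W$ is a standard $d$-dimensional Brownian motion. We denote the value function by $V^\sigma$, and add the assumptions:

**(A3)** $\sigma:\mathbb R^d\to(0,\infty)$ is Lipschitz, bounded, and bounded away from zero;

**(A4)** $k$ is Lipschitz.

**Theorem 5.1.** *Within the class of data satisfying (A1)–(A4), there are two cases.*

*Case 1. If $d\le2$, then $\sigma_1\le\sigma_2$ implies $V^{\sigma_1}\le V^{\sigma_2}$.*

*Case 2. If $d\ge3$, there are costs $k,\psi,c$ and a smooth $\sigma\ge1$, equal to $1$ outside a ball, such that $V^\sigma(z)<V^1(z)$ at some point $z$.*

### 5.1. Variational inequalities

As in [5], put $\eta(p)=\inf_u[u\cdot p+\psi(u)]$ and consider

(i) $\;k-v\ge0$;

(ii) $\;\tfrac12\sigma^2\Delta v+\eta(\nabla v)+c\ge0$;

(iii) $\;(k-v)\big(\tfrac12\sigma^2\Delta v+\eta(\nabla v)+c\big)=0$.

The following facts are of a standard kind. We prove them in Appendix A.

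**Proposition 5.2.** *Assume (A1)–(A4). Let $k$ be smooth, and let $\psi=\infty$ outside a bounded set, so that $\eta$ is Lipschitz. For an open ball $B$, let $v_B$ be the value of the problem in which one must stop no later than the exit time from $B$.*

*(a) The function $v_B$ belongs to $W^{2,p}(B)$ for all $p<\infty$, equals $k$ on $\partial B$, and satisfies (i)–(iii) almost everywhere. It is of class $C^2$ on $\{v_B<k\}$. It dominates every function in $\bigcap_pW^{2,p}(B)$ that satisfies (i)–(ii).*

*(b) As $B\uparrow\mathbb R^d$, we have $v_B\downarrow V^\sigma$. The function $V^\sigma$ is of class $C^1$. On $\{V^\sigma<k\}$, it is of class $C^2$ and satisfies (ii) with equality.*

### 5.2. The plane

Case 1 rests on the subharmonicity of the value function. We prove this by a nodal-line argument, of the type used for critical points by Alessandrini [1] and for coincidence sets by Lewy & Stampacchia [20].

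We need the theorem of Hartman & Wintner [14]. Let $f$ be of class $C^2$ near $x_0\in\mathbb R^2\cong\mathbb C$, with $|\Delta f|\le\mathrm{const}\cdot|\nabla f|$ and $\nabla f(x_0)=0$. Then either $f$ is constant near $x_0$, or
$$
f(x)-f(x_0)=\operatorname{Re}\big(\omega(x-x_0)^m\big)+o(|x-x_0|^m) \tag{5.1}
$$
for some $\omega\ne0$ and some integer $m\ge2$.

**Proposition 5.3.** *In the setting of Proposition 5.2 with $d=2$, we have $\Delta v_B\ge0$ almost everywhere in $B$.*

*Proof.* Write $v=v_B$ and $\mathcal C=\{v<k\}$. Almost everywhere outside $\mathcal C$, we have $\Delta v=\Delta k\ge0$.

Suppose that $\Delta v(x_0)=0$ at some $x_0\in\mathcal C$. Put $q=\nabla v(x_0)$ and $f(x)=v(x)-q\cdot x$. Then $\eta(q)+c=0$, so $\eta(\nabla v)+c=\beta\cdot\nabla f$ for a bounded measurable vector field $\beta$. Consequently,
$$
\tfrac12\sigma^2\Delta f+\beta\cdot\nabla f\ge0\ \text{ a.e. in }B,\qquad\text{with equality in }\mathcal C. \tag{5.2}
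$$

**I. The sublevel sets of $f$ are connected**

Let $O$ be a component of $\{x\in\bar B:f(x)<t\}$. The minimum of $f$ over $\bar O$ is attained on a non-empty compact set $E\subset O$. If $E\subset\mathcal C$, the strong maximum principle would make $E$ open, which is impossible. Hence $v(x_1)=k(x_1)$ for some $x_1\in E$.

Since $k\ge v$, the point $x_1$ is a local minimizer on $\bar B$ of the convex function $k(x)-q\cdot x$. It is therefore a global minimizer. The set $E_0$ of global minimizers is convex, and $f\le f(x_1)<t$ on it. Thus $E_0\subset O$. Since $E_0$ does not depend on $O$, there is only one component.

**II. The function $f$ is constant near $x_0$**

Otherwise (5.1) holds. There are then four short segments issuing from $x_0$ on which $f-f(x_0)$ has, in cyclic order and apart from $x_0$, the signs $-,+,-,+$.

By Step I, the two negative segments can be joined by a polygonal path in $\{f<f(x_0)\}$. We obtain a Jordan curve in $\bar B$ on which $f\le f(x_0)$, and which near $x_0$ consists of the two negative segments. One of the positive segments lies inside this curve. This contradicts the maximum principle for (5.2) [12, Theorem 9.1].

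**III. Conclusion**

By Step II, $v$ is affine near $x_0$. So the set $\{\Delta v=0\}$ is both open and closed in $\mathcal C$. On each component of $\mathcal C$, therefore, either $\Delta v>0$ throughout or $\Delta v\le0$ throughout.

In the second case, $k-v$ would be positive and subharmonic on a bounded open set and would vanish on its boundary. This is impossible. ∎

*Proof of Theorem 5.1, Case 1.* The case $d=1$ follows from $d=2$ by adjoining an irrelevant coordinate. By mollification, which changes $k$ by a uniformly small amount, we may take $k$ smooth.

We may also assume that $\psi=\infty$ outside a bounded set. To see this, take a strategy of finite cost and stop it at
$$
\tau_r=\tau\wedge r\wedge\inf\Big\{t:\int_0^t|u|\,ds\ge r\Big\}.
$$
By (A3)–(A4), its cost converges to the original one as $r\to\infty$. Fix $r$ and a point $u_0$ with $\psi(u_0)<\infty$. Replace $u$ by $u_0$ whenever $|u|>n$, and solve the state equation with the same $W$. By Gronwall's inequality, the position at time $\tau_r$ converges in $L^2$ as $n\to\infty$, and so the cost converges. Thus the values for the controls restricted to $|u|\le n$ decrease to $V^\sigma$.

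Now let $v_1,v_2$ be the functions $v_B$ for $\sigma_1,\sigma_2$. Since $\Delta v_1\ge0$, the function $v_1$ satisfies (i)–(ii) for $\sigma_2$ as well. Proposition 5.2(a) gives $v_1\le v_2$, and we let $B\uparrow\mathbb R^d$. ∎

### 5.3. Three and more dimensions

We begin with a criterion for extra noise to be useful.

**Lemma 5.4.** *Let $k$ be smooth and satisfy (A1) and (A4). Let $\psi=\iota_U$ with $U$ compact and convex, and write $V=V^1$. For $z_0\in\mathbb R^d$ and $\ell>0$, put $K=\{z_0+su:0\le s\le\ell,\ u\in U\}$. If*
$$
V(z_0)<\min_{z_0+\ell U}V\qquad\text{and}\qquad V(z_0)<\min_Kk, \tag{5.3}
$$
*then there are $\sigma$ and $z$ as in Case 2 of Theorem 5.1.*

*Proof.* Let $z=z_0+su$ minimize $V$ over $K$. By (5.3), we have $s<\ell$ and $V(z)<k(z)$. Since $U$ is convex, $z+s'u'\in K$ for all $u'\in U$ and all small $s'>0$. Hence $\eta(\nabla V(z))\ge0$, and equality in (ii) gives $\Delta V(z)\le-2c$.

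Choose an open ball around $z$, contained in $\{V<k\}$, on which $\Delta V<0$. Choose a smooth $\sigma$ with $\sigma>1$ on this ball and $\sigma=1$ elsewhere.

Let $u^*(p)$ be a Borel minimizer in the definition of $\eta(p)$. Start the system with dispersion $\sigma$ at $z$, and use the feedback $u^*(\nabla V)$ until the exit time $\tau$ from $\{V<k\}$. A weak solution exists by [19, §2.6]. For localizing times $\tau_m\uparrow\tau$, Itô's rule gives
$$
\mathbb E\big[V(X(\tau_m))+c\tau_m\big]=V(z)+\frac12\,\mathbb E\int_0^{\tau_m}\big((\sigma^2-1)\Delta V\big)(X(t))\,dt .
$$
The integrand is non-positive, and it is negative for small $t$. Since $V\ge0$, we get $\mathbb E[\tau]<\infty$. Fatou's lemma then gives $J<V(z)$. ∎

To satisfy (5.3), we use coordinates $(s,x,y)\in\mathbb R^3$, the first of which serves as a clock. Take
$$
U=\{1\}\times[-1,1]\times[-\delta,\delta],\qquad\psi=\iota_U,\qquad a_\varepsilon=\operatorname{diag}(\varepsilon^2,1,1),
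$$
$$
k(s,x,y)=M\big(x^++(s-T)^+\big)+\big(\sqrt{x^2+y^2}-1\big)^+,\qquad M=T^{3/2}e^{T/2}.
$$

The aim is to reach the left half of the unit disc. Visiting $\{x>0\}$ carries a small risk of not getting back before the deadline $T$. The factor $M$ makes this risk negligible long before time $0$, but substantial from time $0$ on. An early start is therefore better than a late one, whatever the value of $x$ at the late start. The following statement is proved in Appendix B.

**Proposition 5.5.** *There are $p_0\in(0,1)$ and $\ell,T,c>0$ such that, with $\delta=1/\ell$,*
$$
V_{a_0}(-\ell,0,4)<p_0\le V_{a_0}(0,x,y)\qquad\text{for all }x\in\mathbb R,\ |y|\ge3 .
$$

*Proof of Theorem 5.1, Case 2.* Take $z_0=(-\ell,0,4)$. On $K$ we have $y\ge3$, and hence $k\ge2$. On $z_0+\ell U$ we have $s=0$. By Proposition 5.5, the inequalities (5.3) hold with $V_{a_0}$ in place of $V$.

Only strategies with $c\,\mathbb E[\tau]\le k(z)$ are relevant at a starting point $z$. Adding or discarding an independent noise in the first coordinate therefore shows that
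$$
|V_{a_\varepsilon}(z)-V_{a_0}(z)|\le M\varepsilon\sqrt{k(z)/c}.
$$
So (5.3) holds for $V_{a_\varepsilon}$ when $\varepsilon>0$ is small, and it survives a slight mollification of $k$.

The change of variable $s\mapsto s/\varepsilon$ makes the covariance equal to the identity. For $d>3$, we also adjoin $d-3$ irrelevant coordinates. Lemma 5.4 now applies. ∎

## 6. Open Questions

The first question concerns the costs of control for which Case 1 of Theorem 5.1 survives in dimensions $d\ge3$. Our counterexample is strongly anisotropic, and we have not settled the case $\psi(u)=|u|^2$.

The second is whether Theorem 3.1 has an analogue in the presence of a convex running cost on the state, or of a non-constant drift coefficient $\mu(\cdot)$. The identity (3.7) describes only the end of the trajectory, and it uses the additive form of (2.1).

## Appendix A. Proof of Proposition 5.2

**Existence.** We use the regularity theory of the classical obstacle problem [18, Chapter IV]. For $g\in L^\infty(B)$, there is a unique $v\in\bigcap_{p<\infty}W^{2,p}(B)$ with $v=k$ on $\partial B$ and $\min\{k-v,\ \Delta v-g\}=0$ almost everywhere. It satisfies $|\Delta v|\le|g|+|\Delta k|$, and it depends continuously in $H^1$ on $g\in L^2$.

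For $s\in[0,1]$ and $w\in C^1(\bar B)$, take $g=-2s(\eta(\nabla w)+c)/\sigma^2$. The map $(s,w)\mapsto v$ is continuous and compact into $C^1(\bar B)$. At $s=0$ it is identically equal to $k$.

Let $v$ be a fixed point for some $s>0$. On $\{v<k\}$, its Laplacian is locally Hölder continuous, so $v$ is of class $C^2$ there. At a negative minimum of $v$ we would have $\Delta v=-2s(\eta(0)+c)/\sigma^2<0$, which is impossible. Thus
$$
0\le v\le k,\qquad|\Delta v|\le\mathrm{const}\cdot(1+|\nabla v|)+|\Delta k|, \tag{A.1}
$$
with a constant independent of $s$ and $B$.

By (A.1), $v$ solves a linear elliptic equation with bounded coefficients. The $L^p$ estimates [12, §9.5] bound $v$ in $W^{2,p}(B)$, uniformly in $s$. The Leray–Schauder theorem [12, Theorem 11.6] now gives a solution $v$ of (i)–(iii).

**Verification.** Strategies of finite cost have bounded drift. Hence the Itô–Krylov formula [19, §2.10] applies to functions in $\bigcap_pW^{2,p}(B)$. It shows that any such function satisfying (i)–(ii) is a lower bound for the cost of every strategy confined to $\bar B$.

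For the solution $v$, this bound is attained by the feedback $u^*(\nabla v)$, stopped on leaving $\{v<k\}$. Here $u^*(p)$ is a Borel minimizer in the definition of $\eta(p)$. The stopping time is integrable because $v$ is bounded and $c>0$. Thus $v=v_B$, which proves (a).

**The limit.** Every strategy satisfies $\mathbb E\sup_{t\le\tau}|X(t)|<\infty$. Together with (A4), this gives $v_B\downarrow V^\sigma$. By (A.1), the interior $W^{2,p}$ bounds are uniform in $B$. The convergence therefore holds in $C^1_{\rm loc}$, and weakly in $W^{2,p}_{\rm loc}$. The equation passes to the limit on $\{V^\sigma<k\}$, and Schauder's theorem gives $C^2$ regularity there. ∎

## Appendix B. Proof of Proposition 5.5

Under the covariance $a_0$, the first coordinate is a deterministic clock. Let $Z=(X,Y)$ denote the other two coordinates, and $(v_1,v_2)$ their controls.

For $x>0$, let $\zeta_x$ be the first zero of a Brownian motion with drift $-1$ started at $x$. For $s\le0$, put $\phi(s,x)=M\,\mathbb E(s+\zeta_x-T)^+$. The density of $\zeta_x$ gives
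$$
\phi(s,x)=\frac{xe^{x+s/2}}{\sqrt{2\pi}}\int_0^\infty re^{-r/2}\Big(\frac{T}{T-s+r}\Big)^{3/2}\exp\Big(-\frac{x^2}{2(T-s+r)}\Big)\,dr .
$$
Consequently,
$$
\phi(s,x)\le2xe^{x+s/2},\qquad\lim_{T\to\infty}\phi(0,1)=\frac{4e}{\sqrt{2\pi}}>1. \tag{B.1}
$$
We consider only $\delta\le1$, and only $T$ so large that $\phi(0,1)\ge1$.

**I. Lower bound for a late start**

Consider a strategy of finite cost started at $(0,x,y)$ with $|y|\ge3$.

Let $\rho'$ be a stopping time at which $X\ge1$. We claim that, on $\{\rho'\le\tau\}$, the conditional expectation of the terminal cost given $\mathcal F(\rho')$ is at least $1$. Indeed, $X(\rho'+\cdot)$ dominates a Brownian motion $\xi$ with drift $-1$ started at $1$. Let $\zeta$ be the first zero of $\xi$, and put $\nu=(\tau-\rho')\wedge\zeta$. The terminal cost is at least $M(\xi(\nu)+(\nu-T)^+)$. By optional sampling, the conditional expectation of this quantity is
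$$
M\,\mathbb E\big[\zeta-\nu+(\nu-T)^+\,\big|\,\mathcal F(\rho')\big]\ge M\,\mathbb E(\zeta_1-T)^+=\phi(0,1)\ge1 .
$$

Next, let $\rho$ be the first time that $|Z|=3$. Let $\mathcal E$ be the event that, within one unit of time after $\rho$, the process $Z$ reaches $\{x\ge1\}$ without having entered $\{|z|<2\}$. For a driftless planar Brownian motion, this event has probability at least some $q_0>0$, uniformly over the circle $|z|=3$.

The drift has norm at most $\sqrt2$. Girsanov's theorem and the Cauchy–Schwarz inequality therefore give
$$
\mathbb P(\mathcal E\,|\,\mathcal F(\rho))\ge p_0:=q_0^2e^{-2}\qquad\text{on }\{\rho\le\tau\}.
$$
On $\{\tau<\rho\}$, the terminal cost is at least $2$. On $\{\rho\le\tau\}\cap\mathcal E$, either the strategy stops before reaching $\{x\ge1\}$ and pays at least $1$, or the claim above applies. Thus $J\ge p_0$. The constant $p_0$ does not depend on $\delta$, $T$ or $c$.

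**II. A fallback strategy**

Put $w(y)=(40^2+y^2)^{1/2}$, and let
$$
F=F_1+F_2,\qquad F_1=e^xw(y),\qquad F_2=e^{-x}w(y)^{-7}.
$$
We use the Lipschitz feedback
$$
v_1=-\frac{F_1-F_2}{F}=-\tanh\big(x+4\log w(y)\big). \tag{B.2}
$$
We have $F_{xx}=F$ and $\frac12F_{yy}+|F_y|\le\frac14F$. Also,
$$
v_1F_x=-F+\frac{4F_1F_2}{F}\le-F+2w^{-3}.
$$
Hence, for any $|v_2|\le1$, the generator $\mathcal L$ of $Z$ satisfies
$$
\mathcal LF\le-\tfrac14F+2w^{-3},\qquad\text{and so}\qquad\mathbb E\,F(Z(t))\le e^{-t/4}F(Z(0))+1. \tag{B.3}
$$

We now describe a strategy from an arbitrary point $(s,x,y)$ with $s\le0$.

*If $x>0$,* use $(v_1,v_2)=(-1,0)$ and stop when $X=0$. The expected terminal cost is at most
$$
\phi(s,x)+|y|+\sqrt x\le\phi(s,x)+F(x,y)+1 .
$$

*If $x\le0$,* use (B.2) together with $v_2=-\delta\operatorname{sgn}(y)$. Stop at the first time $\nu$ at which $X=0$, or $Y=0$, or the clock reaches $T$.

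The function $Q(y)=(40+|y|-w(y))/800$ takes values in $[0,1/20]$, increases with $|y|$, and satisfies $\frac12Q''=-w^{-3}$ for $y\ne0$. Itô's rule gives $\mathbb E\int_0^\nu w(Y)^{-3}dt\le1/20$. By (B.3), it follows that $\mathbb E\,F(Z(\nu))\le F(x,y)+1$.

When $X=0$, the terminal cost is at most $|Y|\le F$. When $X\le0$, we have
$$
|X|=\log F_2+7\log w\le F+280+7|Y| .
$$
The expected terminal cost is therefore at most $F(x,y)+281+8R_T(s,y)$, where
$$
R_T(s,y)=\mathbb E\big[|Y(T-s)|;\ \zeta>T-s\big]=\delta\,\mathbb E(\zeta-T+s)^+
$$
and $\zeta$ is now the first zero of $Y$ under the drift $v_2$. Since $\mathbb E[\zeta]=|y|/\delta$, we have $R_T\le|y|$, and $R_T\to0$ as $T\to\infty$.

In both cases, by (B.1), the expected terminal cost of the fallback is at most
$$
F(x,y)+281+2x^+e^{x+s/2}+8R_T(s,y). \tag{B.4}
$$

**III. Upper bound for an early start**

Start at $(-\ell,0,4)$ and put $\epsilon=p_0/1200$. The strategy has three stages.

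1. Use $v_1=v_2=0$ for a time $t_1$, stopping on entry into $\{x\le0,\ x^2+y^2\le1\}$, where the terminal cost is zero. By the recurrence of planar Brownian motion, we can choose $t_1$ so that the event $\mathcal N$ of not stopping has probability at most $\epsilon$.

2. On $\mathcal N$, use (B.2) with $v_2=0$ for a further time $t_2$. Let $(\bar X,\bar Y)$ be the resulting position. By (B.3), we can choose $t_2$ so that $\mathbb E[F(\bar X,\bar Y);\mathcal N]\le2\epsilon$.

3. Then use the fallback. Here we require $\ell\ge\max\{1,t_1+t_2\}$.

The law of $(\bar X,\bar Y)$ on $\mathcal N$ has Gaussian tails, and it does not depend on $\ell,\delta,T$ or $c$. With $\bar s=t_1+t_2-\ell$, the bound (B.4) gives
$$
J\le283\,\epsilon+2e^{\bar s/2}\,\mathbb E\big[\bar X^+e^{\bar X};\mathcal N\big]+8\,\mathbb E\big[R_T(\bar s,\bar Y);\mathcal N\big]+c\,\mathbb E[\tau].
$$
The first term is less than $p_0/4$. Choose $\ell$ so that the second is less than $p_0/4$, and set $\delta=1/\ell$. By dominated convergence, we can then choose $T$ so that the third is less than $p_0/4$.

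Finally, $\mathbb E[\tau]\le\ell+T+\mathbb E[\bar X^+;\mathcal N]<\infty$, and the strategy does not depend on $c$. A small enough $c>0$ makes the fourth term less than $p_0/4$. Hence $J<p_0$. ∎
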